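# The risk of KV cache compression with refitted values

Claude

*Autonomous unpublished manuscript*

## Abstract

Haverbeck et al. showed that a KV cache can be compressed to $K$ entries with mean squared error $O(\operatorname{tail}_{K/3}(\Sigma)/K)$, where $\operatorname{tail}_{K/3}(\Sigma)$ is an eigenvalue tail of a response covariance. This covariance mixes attention weights with values, so its rank can grow in proportion to the value dimension $d_v$. We show that $\Sigma$ can be replaced by the covariance of the attention weights alone, provided the summary may refit its values and lengthen them by a constant factor. Up to a universal constant, the new bound is never larger than the old one. It can save a factor of order $d_v$ in budget over every method that only reweights tokens. More generally, we determine the minimax risk for every attention spectrum, every value dimension, and every permitted amount of lengthening, including none, up to universal constants in the risk and the tail index. For eigenvalues $j^{-2}$ and large $d_v$, reweighting has risk $K^{-1}$, refitting inside the original value ball has risk $K^{-8/5}$, and refitting inside any fixed larger ball has risk $K^{-2}$. The construction also sharpens the query-agnostic bound and extends to causal masking.

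## 1 Introduction

A Transformer stores a key and a value for each past token and consults all of them at every step. On long sequences, this *KV cache* accounts for much of the cost of inference. *KV cache compression* replaces it by a summary of $K$ weighted key–value pairs that produces nearly the same attention outputs.

Haverbeck et al. [1] developed a minimax theory for this problem. They associate a response covariance $\Sigma$ with a cache and a query distribution. They prove that the error is $O(\operatorname{tail}_{K/3}(\Sigma)/K)$ when the query distribution is known and $O(\operatorname{tr}(\Sigma)/K)$ when it is not, and they give instances attaining both rates. Wang and Li [2] sharpened the first bound to $O(\operatorname{tail}_r(\Sigma)/(K-r))$ for every $r<K$.

These upper bounds are attained by *reweighting* original tokens, which leaves one free parameter per retained token. Preserving the output of one attention pattern takes $d_v$ equations, so a reweighting can in general preserve only about $K/d_v$ patterns. The compression problem of [1] also permits new values, and practical methods make use of this [3, 4]. The difficulty is that a linear fit can produce long values, which leave the value space and amplify errors in the softmax normalizer. This leads to the question we study: *How much does the risk drop when values may be refitted but must stay bounded?*

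We answer it in terms of the *attention covariance* $\Lambda$, which does not involve the values. Our main tool preserves any $r\le 2K/5$ attention patterns exactly, with positive weights, while lengthening each value by a factor of only $1+O(r/K)$. The value dimension plays no role in this statement.

We make four contributions. **(1)** We replace $\operatorname{tail}_{K/3}(\Sigma)$ in the query-aware bound by the smaller quantity $V^2\operatorname{tail}_{K/3}(\Lambda)$, where $V$ bounds the original values and the refitted values have norm $O(V)$. **(2)** We find the minimax rate for every spectrum of $\Lambda$ and every norm constraint on the summary, including the original constraint of [1]. **(3)** We prove that all reweighting methods lose a factor of order $d_v$ in budget. **(4)** We improve the query-agnostic bound without lengthening any value, and we give a guarantee under causal masking. These results concern achievable risk. We do not optimize constants or claim fast running times.

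## 2 Related work

The closest results are [1] and its refinement [2]. We adopt the measure formulation of [1], its use of an uninformative query to rescale hard instances, and its causal schedules. Its query-aware lower bound uses one nearly flat block of about $2K$ eigenvalues, whereas ours covers every spectrum. Related eigenvalue-tail bounds appear in positive-weight quadrature [8, 9] and sampling recovery [10]. Refitting values is established in practice [3, 4]. WildCat [5] analyzes a Nyström refit that uses possibly negative weights and clips the output. Its guarantees depend exponentially on key and query radii, as do those for attention coresets and streaming attention [6, 7]. Our upper bounds allow arbitrary keys and queries and use ordinary weighted softmax attention.

Our proofs use several known ideas: Lewis's change of density [11], spectral subset selection [12, 13], and repeated partial coloring [14] as a means of sparsification [15]. Our proof of the partial coloring lemma follows the potential-function approach of [16, 17]. The duality step that turns bounds for individual quadratic forms into one covariance bound also appears in [2]. A budget of order $r/\varepsilon$ is familiar from optimal design [18], where the objective is an average. Here the norm bound must hold for every retained value.

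## 3 Problem setup

We consider one attention head in the framework of [1], with an additional parameter for the permitted length of the compressed values.

### 3.1 Summaries that may change their values

Let $\mathcal K,\mathcal Q\subseteq\mathbb R^{d_k}$ be the key and query spaces. A *context* is a probability measure $P=\sum_{i=1}^n w_i\delta_{(k_i,v_i)}$ with $w_i>0$, $k_i\in\mathcal K$, $v_i\in\mathbb R^{d_v}$ and $\|v_i\|\le V$. For $\kappa(q,k)=\exp(-\|q-k\|^2/(2\sqrt{d_k}))$, set
$$
a_q(i)=\frac{\kappa(q,k_i)}{\sum_j w_j\kappa(q,k_j)},\qquad \operatorname{Att}(q\mid P)=\sum_i w_i\,a_q(i)\,v_i .
$$
We regard $a_q$ as an element of $L_2(P)$. Standard softmax attention corresponds to $w_i\propto\exp(\|k_i\|^2/(2\sqrt{d_k}))$, and all our hard instances are of this form.

> **Problem statement I (KV compression with headroom).** Given a budget $K$, a *headroom* $\varepsilon\ge0$, a context $P$ and a query distribution $\nu$, find a probability measure $\hat P$ with at most $K$ atoms, keys in $\mathcal K$ and values of norm at most $(1+\varepsilon)V$ that minimizes
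> $$\mathcal E_{P,\nu}(\hat P)=\mathbb E_{q\sim\nu}\|\operatorname{Att}(q\mid P)-\operatorname{Att}(q\mid\hat P)\|^2 .$$

For $\varepsilon=0$, this is the problem of [1] with a ball as value space, which is the case treated by its lower bounds. For $\varepsilon>0$, it is the same problem on a larger ball, restricted to contexts that stay away from the boundary. We call a feasible $\hat P$ a *summary*. It is *key-retaining* if its keys occur in $P$, and a *reweighting* if $\operatorname{supp}\hat P\subseteq\operatorname{supp}P$.

### 3.2 Measuring compressibility without the values

**Definition 3.1 (Attention covariance).** The attention covariance of $(P,\nu)$ is the operator
$$
\Lambda_{P,\nu}=\mathbb E_{q\sim\nu}\,(a_q-1)\otimes(a_q-1)\quad\text{on }L_2(P).
$$

The response covariance of [1] is $\Sigma_{P,\nu}=\sum_iw_i\,\Gamma_i\otimes\Gamma_i$ on $L_2(\nu;\mathbb R^{d_v+1})$, where
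$$
\Gamma_i(q)=\bigl(a_q(i)(v_i-\operatorname{Att}(q\mid P)),\;V(a_q(i)-1)\bigr).
$$
Its nonzero eigenvalues are those of the following quadratic form in $f\in L_2(P)$:
$$
\Bigl\|\sum_iw_if_i\Gamma_i\Bigr\|^2=\mathbb E_{q\sim\nu}\Bigl\|\sum_iw_if_ia_q(i)\bigl(v_i-\operatorname{Att}(q\mid P)\bigr)\Bigr\|^2+V^2\langle f,\Lambda_{P,\nu}f\rangle. \tag{1}
$$
With eigenvalues in decreasing order, it follows that
$$
V^2\lambda_j(\Lambda_{P,\nu})\le\lambda_j(\Sigma_{P,\nu})\qquad\text{for all }j. \tag{2}
$$

### 3.3 The minimax risk of a spectrum

A *compressor* maps $(P,\nu)$ to a random summary. It is *query-agnostic* if it ignores $\nu$. We write $\mathcal A^{\rm aw}_{K,\varepsilon}$ for all compressors and $\mathcal A^{\rm ag}_{K,\varepsilon}$ for the query-agnostic ones.

**Definition 3.2 (Minimax risk).** For a class $\mathcal C$ of compressors and a family $\mathcal F$ of instances, let
$$
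\mathfrak R(\mathcal C,\mathcal F)=\inf_{A\in\mathcal C}\ \sup_{(P,\nu)\in\mathcal F}\mathbb E\,\mathcal E_{P,\nu}(A(P,\nu)).
$$
A *spectrum* is a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. Let $\mathcal F_\lambda$ contain the instances with $\lambda_j(\Lambda_{P,\nu})\le\lambda_j$ for all $j$. For fixed $d_v$ and $V$, set
$$
\mathfrak R_{K,\varepsilon}(\lambda)=\sup_{d_k,\mathcal K,\mathcal Q}\mathfrak R(\mathcal A^{\rm aw}_{K,\varepsilon},\mathcal F_\lambda).
$$

Thus $\mathfrak R_{K,\varepsilon}(\lambda)$ is the best guarantee that holds for all key and query spaces, as the upper bounds of [1] do.

## 4 Minimax rates for every attention spectrum

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For real $x\ge0$, let $\operatorname{tail}_x(\lambda)=\sum_{j>x}\lambda_j$. Let $\bar\lambda_j=\min\{1,\lambda_j\}$. We apply functions of a spectrum to an operator through its eigenvalues. With $1/0=\infty$, define
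$$
s_*=\max\bigl\{1,\lfloor\min\{d_v,\,1/\varepsilon,\,\sqrt K\}\rfloor\bigr\},\qquad
\rho_\gamma(\lambda)=\max_{s\in\{1,\dots,s_*\}}\ \min\Bigl\{\frac{\bar\lambda_s}{s^2},\ \frac{\operatorname{tail}_{\gamma K/s}(\lambda)}{K}\Bigr\}.
$$

**Theorem 4.1.** There are universal constants $0<c<C$ such that, for all $K\ge50$, $d_v\ge1$, $\varepsilon\ge0$ and every spectrum $\lambda$,
$$
V^2\rho_C(\lambda)\ \lesssim\ \mathfrak R_{K,\varepsilon}(\lambda)\ \lesssim\ V^2\rho_c(\lambda).
$$
Moreover, every instance has a key-retaining summary with $\mathcal E_{P,\nu}(\hat P)\lesssim V^2\rho_c(\Lambda_{P,\nu})$.

The index $s$ describes a tradeoff. Weights alone can preserve about $K/s$ attention patterns in $s$ value directions. Refitting preserves these patterns in all other value directions, but lengthens the values by a factor $1+O(1/s)$. If the headroom is too small for this, shrinking them back costs $V^2\bar\lambda_s/s^2$.

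**Example 4.2 (Low rank).** Let $\varepsilon\le1$, and let $\lambda$ have $r$ nonzero entries. The budget needed for lossless compression of $\mathcal F_\lambda$ is of order $r\min\{d_v,1/\varepsilon,r\}$.

**Example 4.3 (Polynomial decay).** Let $\varepsilon\le1$ and $\lambda_j=j^{-1-\alpha}$ with $\alpha>0$. The two terms in $\rho_\gamma$ are of order $s^{-3-\alpha}$ and $s^\alpha K^{-1-\alpha}$. Up to constants depending on $\alpha$, the risk is therefore
$$
V^2K^{-1-\alpha}\min\bigl\{d_v,\ 1/\varepsilon,\ K^{(1+\alpha)/(3+2\alpha)}\bigr\}^{\alpha}.
$$
For $\alpha=1$ and $d_v\ge K$, this gives the last two rows below. The first row follows from Theorem 4.10 and the trace bound of [1].

| Summaries | Minimax risk |
|---|---|
| Reweightings, as in [1, 2] | $V^2K^{-1}$ |
| Refitted values, no headroom | $V^2K^{-8/5}$ |
| Refitted values, fixed positive headroom | $V^2K^{-2}$ |

Appendices A and B contain the proofs for this section.

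### 4.1 Weights and vectors can be balanced together

The upper bounds rest on a sparsification result that does not mention attention. For a probability vector $w\in\mathbb R^n$, write $\|f\|_w^2=\sum_iw_if_i^2$, and let $\operatorname{dist}_w$ be the corresponding distance.

**Theorem 4.4.** There is a universal constant $C_0$ with the following property. Let $K\ge50$ and $1\le r\le2K/5$ be integers. Let $w\in\mathbb R^n$ be a probability vector, and let $u_1,\dots,u_n$ be Euclidean vectors of norm at most $V$. Let $E,F\subseteq\mathbb R^n$ be subspaces with $\dim E\le r$, $\dim F\le2K/5$ and $\mathbf 1\in F$. Then there are a random probability vector $\hat w$ and random vectors $\hat u_i$ such that:

1. Almost surely, $|\operatorname{supp}\hat w|\le K$ and $\|\hat u_i\|\le(1+C_0r/K)\|u_i\|$ for all $i$.
2. For all $i$, $\mathbb E\hat w_i=w_i$ and $\mathbb E[\hat w_i\hat u_i]=w_iu_i$.
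3. For every $f\in\mathbb R^n$,
$$
\mathbb E\Bigl(\sum_i(\hat w_i-w_i)f_i\Bigr)^2\lesssim\frac{\operatorname{dist}_w(f,F)^2}{K},\qquad
\mathbb E\Bigl\|\sum_i(\hat w_i\hat u_i-w_iu_i)f_i\Bigr\|^2\lesssim\frac{V^2\operatorname{dist}_w(f,E)^2}{K}.
$$

The proof removes a constant fraction of the atoms in each round and spreads their effect over a reserved set of atoms. The relative corrections have length $O(\sqrt{r/K})$. We choose the removed atoms so that each correction is nearly orthogonal to the vector it modifies, which reduces the lengthening to $O(r/K)$.

### 4.2 From balancing to attention error

We keep the component of each value in a subspace $S$ fixed and refit the orthogonal component. This gives a bound for all queries at once.

**Theorem 4.5.** Let $K\ge50$ and $\varepsilon\ge0$. Let $E\subseteq L_2(P)$ be a subspace that contains the constants, and let $S\subseteq\mathbb R^{d_v}$ be a subspace. Suppose that an integer $r\ge\dim E$ satisfies $r(1+\dim S)\le2K/5$. Then there is a random key-retaining summary $\hat P$ such that, for every $q$,
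$$
\mathbb E\|\operatorname{Att}(q\mid\hat P)-\operatorname{Att}(q\mid P)\|^2\lesssim\frac{V^2}{K}\operatorname{dist}_w(a_q,E)^2+\Bigl(\frac{C_0r}{K}-\varepsilon\Bigr)_+^2\operatorname{dist}(\operatorname{Att}(q\mid P),S)^2 .
$$

#### 4.2.1 Query-aware upper bound

When $\nu$ is known, we take $E$ from the leading eigenvectors of $\Lambda_{P,\nu}$. Optimizing $S$ gives the upper bound in Theorem 4.1. With constant headroom, the choice $S=\{0\}$ improves the bound of [1] at the same budget and tail index.

**Corollary 4.6.** Let $K\ge50$ and $\varepsilon\ge C_0$. Every instance has a key-retaining summary with
$$
\mathcal E_{P,\nu}(\hat P)\lesssim\frac{V^2\operatorname{tail}_{K/3}(\Lambda_{P,\nu})}{K}\le\frac{\operatorname{tail}_{K/3}(\Sigma_{P,\nu})}{K}.
$$

This agrees with the lower bound of [1], because the two sides have the same order on its hard instances. Without headroom, either Theorem 4.1 or the bound of [1] can be smaller on a particular instance, and a compressor can use the better one.

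#### 4.2.2 Query-agnostic upper bound

The query-agnostic bound improves even at $\varepsilon=0$. For a family $\mathcal F$, let $\mathcal N_P$ be the convex hull of $\{\nu:(P,\nu)\in\mathcal F\}$.

**Corollary 4.7.** For all $K\ge50$, $\varepsilon\ge0$ and $\mathcal F$,
$$
\mathfrak R(\mathcal A^{\rm ag}_{K,\varepsilon},\mathcal F)\lesssim V^2\sup_P\sup_{\nu\in\mathcal N_P}\rho_c(\Lambda_{P,\nu})\le\sup_{(P,\nu)\in\mathcal F}\frac{\operatorname{tr}\Sigma_{P,\nu}}{K}.
$$

### 4.3 Both terms of the rate are necessary

We use two hard instances. Both may need larger key dimensions and norms than the instance of [1].

#### 4.3.1 Lower bound for arbitrary summaries

The first instance gives the term $s=1$ and places no restriction on the compressed keys or values.

**Theorem 4.8.** For all $K,d_v\ge1$ and every spectrum $\lambda$, there are $d_k$ and $(P,\nu)\in\mathcal F_\lambda$ such that every probability measure $\hat P$ on at most $K$ points of $\mathbb R^{d_k}\times\mathbb R^{d_v}$ satisfies
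$$
\mathcal E_{P,\nu}(\hat P)\gtrsim V^2\min\{\bar\lambda_1,\ \operatorname{tail}_{2K}(\lambda)/K\}.
$$
The instance also satisfies $\lambda_j(\Sigma_{P,\nu})\le5V^2\lambda_j$ for $j\ge2$.

For $\varepsilon\ge1$ we have $s_*=1$, so the rate in Theorem 4.1 is then tight even if keys can be synthesized freely. The last assertion shows that the bound of [1] also needs the whole tail: it cannot be replaced by a single eigenvalue of index of order $K$.

#### 4.3.2 Lower bounds for restricted values

In the second instance, $\mathcal K$ is the finite set of keys in the cache.

**Theorem 4.9.** Let $K\ge50$, $\varepsilon\ge0$ and $s\in\{1,\dots,s_*\}$. For every spectrum $\lambda$, there are key and query spaces and $(P,\nu)\in\mathcal F_\lambda$ on which every summary satisfies
$$
\mathcal E_{P,\nu}(\hat P)\gtrsim V^2\min\{\bar\lambda_s/s^2,\ \operatorname{tail}_{CK/s}(\lambda)/K\}.
$$

**Theorem 4.10.** Let $1\le m\le\min\{d_v-1,K\}$ be an integer. For every spectrum $\lambda$, there is an instance $(P,\nu)\in\mathcal F_\lambda$ on which every $K$-atomic reweighting satisfies
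$$
\mathcal E_{P,\nu}(\hat P)\gtrsim V^2\min\{\bar\lambda_1/m,\ \operatorname{tail}_{514K/m}(\lambda)/K\}.
$$

Reweightings therefore pay for the spectrum beyond an index of order $K/d_v$. No refinement of the reweighting bounds in [1, 2] can give Corollary 4.6.

## 5 Refitting under causal masking

Theorem 4.4 is unbiased, so it can be applied repeatedly. Fix a token stream and a key feature map $\phi:\mathcal K\to\mathbb R^r$ with $\phi_1=1$. Let $E_\phi$ be the span of its coordinates. Our reducer applies Theorem 4.4 to a normalized block of atoms, with $u_i=v_i$ and $E=F=E_\phi$, and then restores the mass of the block.

We use this reducer in the prefill and decoding schedules of [1]. They turn the context $P_t$ of the first $t$ tokens into a measure $\hat P_t$ with at most $2K$ atoms. They do so by a fixed sequence of reducer calls on blocks of these tokens, and each token belongs to at most $D_t=O(\log(2+t/K))$ blocks.

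**Theorem 5.1.** Let $K\ge50$ and $r\le2K/5$. The values of $\hat P_t$ have norm at most $V_t=e^{C_0rD_t/K}V$. For every $\nu$,
$$
\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t)\lesssim\frac{V_t^2D_t}{K}\ \mathbb E_{q\sim\nu}\operatorname{dist}_{L_2(P_t)}(a_q,E_\phi)^2 .
$$

The proof is in Appendix C. A budget of order $rD_t$ thus protects $r$ key features with constant headroom. The exact reducer of [1] would have to protect all $r(d_v+1)$ coordinates of $\phi(k)\otimes(1,v)$.

## 6 Conclusion

Refitting values changes the minimax rate of KV compression. With constant headroom, the risk depends only on the spectrum of the attention weights. With less headroom, Theorem 4.1 gives the additional cost for every spectrum. It remains open whether the refit can be computed at a cost suitable for inference, and whether freely synthesized keys can substitute for headroom.

## A Balancing weights and vectors

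This appendix proves Theorem 4.4. We first select the atoms that absorb corrections and prove a partial coloring lemma. We then combine the two into one round of sparsification and iterate.

### A.1 Selecting the absorbing atoms

We use the dual set spectral sparsification lemma of [13], in the following form. Let $\sum_{i=1}^ny_iy_i^\top=I_r$ and $\sum_{i=1}^nz_iz_i^\top=I_{r'}$, and let $r<a\le n$ be an integer. Then there are $t_i\ge0$, at most $a$ of them nonzero, with
$$
\sum_it_iy_iy_i^\top\succeq(1-\sqrt{r/a})^2I_r,\qquad\sum_it_iz_iz_i^\top\preceq(1+\sqrt{r'/a})^2I_{r'}. \tag{3}
$$

**Lemma A.1.** Let $x_1,\dots,x_n$ span $\mathbb R^r$, where $1\le r\le2n/5$, and let $w$ be a positive probability vector. After one invertible linear map is applied to all $x_i$, there are numbers $\ell_i\ge\max\{\|x_i\|,rw_i\}$ and a set $A\subseteq[n]$ with $|A|\le0.45n+1$ such that
$$
\sum_i\ell_i\le2r,\qquad\sum_i\frac{x_ix_i^\top}{\ell_i}=I,\qquad M:=\sum_{i\in A}\frac{x_ix_i^\top}{\ell_i}\succeq\frac{I}{2000}.
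$$

*Proof.* For positive definite $B$, set $\ell_i(B)=(x_i^\top Bx_i+r^2w_i^2)^{1/2}$, and minimize $\sum_i\ell_i(B)-\frac12\log\det B$. Since the $x_i$ span, the sum is at least a positive multiple of $\|B\|^{1/2}$. The objective therefore tends to infinity when $B$ becomes unbounded or singular, so a minimizer exists.

At the minimizer, the gradient vanishes, which gives $\sum_ix_ix_i^\top/\ell_i=B^{-1}$. Replace $x_i$ by $B^{1/2}x_i$. Then $\sum_ix_ix_i^\top/\ell_i=I$ and $\ell_i^2=\|x_i\|^2+r^2w_i^2$. Hence
$$
\sum_i\ell_i=\sum_i\frac{\|x_i\|^2}{\ell_i}+\sum_i\frac{r^2w_i^2}{\ell_i}\le r+r.
$$

Apply (3) with $y_i=x_i/\sqrt{\ell_i}$, the standard basis $z_i$ of $\mathbb R^n$, and $a=\lceil0.45n\rceil$. Let $A=\{i:t_i>0\}$. The second inequality in (3) gives $t_i\le(1+\sqrt{20/9})^2$. The first then gives
$$
M\succeq\frac{(1-\sqrt{8/9})^2}{(1+\sqrt{20/9})^2}\,I\succeq\frac I{2000}.\qquad\square
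$$

### A.2 Partial coloring under quadratic constraints

Set $C_1=10100$.

**Lemma A.2.** Let $W\subseteq\mathbb R^m$ be a subspace and $H_1,\dots,H_N$ positive semidefinite $m\times m$ matrices, where $m,N\le n$. Then some $h\in W\cap[-1,1]^m$ has at least $\dim W-n/25$ coordinates in $\{\pm1\}$ and satisfies $h^\top H_ih\le C_1\operatorname{tr}H_i$ for all $i$.

*Proof.* Discard zero matrices and rescale so that $\operatorname{tr}H_i=1/C_1$. Let $h$ maximize
$$
\Psi(h)=\|h\|^2+\sum_i\log(1-h^\top H_ih)
$$
over the points of $W\cap[-1,1]^m$ where all logarithms are defined. The maximum exists because $\{\Psi\ge0\}$ is compact and contains $0$. The quadratic constraints then hold, and it remains to count the coordinates in $\{\pm1\}$.

Put $b_i=(1-h^\top H_ih)^{-1}\ge1$. The derivative of $t\mapsto\Psi(th)$ at $t=1$ is nonnegative, so $\sum_i(b_i-1)\le\|h\|^2\le n$. Thus $\sum_ib_i\le2n$, and at most $n/50$ indices have $b_i>51$.

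Let $W'$ consist of all $e\in W$ that vanish wherever $|h_j|=1$ and satisfy $e^\top H_ih=0$ whenever $b_i>51$. For $e\in W'$, the point $h+te$ is feasible for small $|t|$. The second derivative of $\Psi$ in direction $e$ is therefore nonpositive, which gives
$$
\|e\|^2\le\sum_i\bigl[b_i\,e^\top H_ie+2b_i^2(e^\top H_ih)^2\bigr]\le101\sum_ib_i\,e^\top H_ie .
$$
For the last step, Cauchy–Schwarz gives $b_i(e^\top H_ih)^2\le(b_i-1)e^\top H_ie$, which we use when $b_i\le51$.

Summing over an orthonormal basis of $W'$ yields $\dim W'\le202n/C_1=n/50$. On the other hand, $\dim W'\ge\dim W-|\{j:|h_j|=1\}|-n/50$. $\square$

### A.3 One round of sparsification

**Proposition A.3.** Let $n\ge50$ and $1\le r\le2n/5$. Let $w\in\mathbb R^n$ be a positive probability vector and $\|u_i\|\le V$. Let $\dim E\le r$, $\dim F\le2n/5$ and $\mathbf1\in F$. Then there is a finitely supported random pair $(w',u')$ with the following properties, where
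$$
\Delta_0(f)=\sum_i(w_i'-w_i)f_i,\qquad\Delta_1(f)=\sum_i(w_i'u_i'-w_iu_i)f_i .
$$

1. The vector $w'$ is a probability vector with $|\operatorname{supp}w'|\le0.98n$. For a universal $C_2$, $\|u_i'\|\le(1+C_2r/n)\|u_i\|$ for all $i$.
2. The map $\Delta_0$ vanishes on $F$, and $\Delta_1$ vanishes on $E$.
3. For every $f$, both $\Delta_0(f)$ and $\Delta_1(f)$ have mean zero. Moreover, $\mathbb E\Delta_0(f)^2\lesssim\|f\|_w^2/n$ and $\mathbb E\|\Delta_1(f)\|^2\lesssim V^2\|f\|_w^2/n$.

*Proof.* **The update.** Write $u_i=\|u_i\|\tilde u_i$, with $\tilde u_i=0$ if $u_i=0$. The vectors $(w_i\|u_i\|g_i)_i$ with $g\in E$ lie in an $r$-dimensional subspace of $\mathbb R^n$. Let $x_i\in\mathbb R^r$ be the rows of a basis matrix of this subspace, transformed as in Lemma A.1. Every $g\in E$ then has a vector $\beta_g$ with
$$
w_i\|u_i\|g_i=\langle\beta_g,x_i\rangle\quad\text{for all }i. \tag{4}
$$

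Let $\theta=200r/n$ and $R=\{j\notin A:\ell_j\le\theta\}$. Since $\sum_i\ell_i\le2r$, at most $n/100$ indices have $\ell_j>\theta$. Hence $|R|\ge0.54n-1$. Also,
$$
\|x_j\|\le\theta\ \text{ and }\ w_j\le\frac{200}n\quad(j\in R),\qquad\sum_{j\in R}x_jx_j^\top\preceq\theta I. \tag{5}
$$
For $i\in A$ and $j\in R$, set $z_i=M^{-1}x_i/\ell_i$ and $T_{ij}=\langle z_i,x_j\rangle$. Then
$$
\|z_i\|\le2000,\qquad\sum_{i\in A}T_{ij}x_i=x_j. \tag{6}
$$

Given $h\in[-1,1]^R$, let $\zeta_i(h)=\sum_{j\in R}T_{ij}h_j\tilde u_j$, and define
$$
w_j'=(1+h_j)w_j\quad(j\in R),\qquad u_i'=\|u_i\|\bigl(\tilde u_i-\zeta_i(h)\bigr)\quad(i\in A).
$$
All other weights and vectors are unchanged. Since $A$ and $R$ are disjoint,
$$
\Delta_0(f)=\sum_{j\in R}h_jw_jf_j,\qquad
\Delta_1(f)=\sum_{j\in R}h_j\Bigl(w_j\|u_j\|f_j-\sum_{i\in A}T_{ij}w_i\|u_i\|f_i\Bigr)\tilde u_j. \tag{7}
$$
By (4) and (6), $\Delta_1$ vanishes on $E$ for every $h$.

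**Length and direction of the corrections.** By (5) and (6), the quadratic form $h\mapsto\|\zeta_i(h)\|^2$ has trace at most $\sum_{j\in R}T_{ij}^2\le2000^2\theta$.

Next, $\langle\tilde u_i,\zeta_i(h)\rangle=(Gh)_i$ for the $A\times R$ matrix
$$
G_{ij}=\langle z_i\otimes\tilde u_i,\ x_j\otimes\tilde u_j\rangle .
$$
This writes $G$ as a product of two matrices with Frobenius norms at most $2000\sqrt n$ and $\theta\sqrt n$. Its nuclear norm therefore satisfies $\|G\|_*\le2000n\theta$.

Let $b=\lfloor n/100\rfloor$, and remove the $b$ leading singular components of $G$. The remaining singular values are at most $\|G\|_*/(b+1)$, so the remainder has squared Frobenius norm at most $\|G\|_*^2/(b+1)$. At most $b$ of its rows can then have norm greater than $\|G\|_*/(b+1)$. Set these rows to zero and call the result $G'$. We obtain $\operatorname{rank}(G-G')\le n/50$, and every row of $G'$ has norm at most $2\cdot10^5\,\theta$.

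Define
$$
W=\Bigl\{h\in\mathbb R^R:\ Gh=G'h,\ \ \sum_{j\in R}h_jw_jg_j=0\ \text{ for all }g\in F\Bigr\}.
$$
Its dimension is at least $0.54n-1-0.02n-0.4n=0.12n-1$. Let $\mathcal G$ be the compact set of all $h\in W\cap[-1,1]^R$ that have at least $n/50$ coordinates equal to $-1$ and satisfy
$$
\|\zeta_i(h)\|^2\le2000^2C_1\theta,\qquad|(G'h)_i|\le2\cdot10^5\sqrt{C_1}\,\theta\qquad(i\in A).
$$
For $h\in\mathcal G$,
$$
\|\tilde u_i-\zeta_i(h)\|^2\le1+2|(G'h)_i|+\|\zeta_i(h)\|^2\le1+C_2r/n .
$$
Total mass is preserved because $\mathbf1\in F$. Thus every $h\in\mathcal G$ gives properties 1 and 2.

**A centered distribution on $\mathcal G$.** Fix $\xi\in\mathbb R^R$ and a positive semidefinite matrix $Q$. Apply Lemma A.2 to the subspace $W\cap\xi^\perp$ and the forms $\|\zeta_i(h)\|^2$, $(G'h)_i^2$ and $h^\top Qh$. There are $2|A|+1\le n$ forms, and the subspace has dimension at least $0.12n-2\ge0.08n$. The resulting $h$ has at least $n/25$ coordinates in $\{\pm1\}$. Replacing $h$ by $-h$ if necessary, we obtain
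$$
h\in\mathcal G,\qquad\langle\xi,h\rangle=0,\qquad h^\top Qh\le C_1\operatorname{tr}Q. \tag{8}
$$

We claim that the compact convex hull of $\{(h,hh^\top):h\in\mathcal G\}$ meets the closed convex set $\{(0,X):X=X^\top\preceq C_1I\}$. Otherwise, strict separation gives $\xi$ and a symmetric $Q$ with
$$
\min_{h\in\mathcal G}\bigl(\langle\xi,h\rangle+h^\top Qh\bigr)>\sup_{X\preceq C_1I}\operatorname{tr}(QX).
$$
The supremum is finite only if $Q\succeq0$, and it then equals $C_1\operatorname{tr}Q$. This contradicts (8). Hence there is a finitely supported random $h\in\mathcal G$ with $\mathbb Eh=0$ and $\mathbb E\,hh^\top\preceq C_1I$.

**Second moments.** By (7), both errors have mean zero. The covariance bound gives $\mathbb E\|\sum_jh_jy_j\|^2\le C_1\sum_j\|y_j\|^2$ for arbitrary vectors $y_j$. With (5), this yields
$$
\mathbb E\Delta_0(f)^2\le C_1\sum_{j\in R}w_j^2f_j^2\le\frac{200C_1}{n}\|f\|_w^2.
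$$

For $\Delta_1$, put $y=\sum_{i\in A}w_i\|u_i\|f_i\,x_i/\ell_i$. The matrix with columns $x_i/\sqrt{\ell_i}$ has operator norm one, and $\ell_i\ge rw_i$. Therefore
$$
\|y\|^2\le V^2\sum_i\frac{w_i^2f_i^2}{\ell_i}\le\frac{V^2\|f\|_w^2}{r}.
$$
The inner sum in (7) equals $\langle M^{-1}y,x_j\rangle$. Using (5) once more,
$$
\mathbb E\|\Delta_1(f)\|^2\le2C_1\Bigl(V^2\sum_{j\in R}w_j^2f_j^2+\theta\|M^{-1}y\|^2\Bigr)\lesssim\frac{V^2\|f\|_w^2}{n}.\qquad\square
$$

### A.4 Proof of Theorem 4.4

Set $N_t=K/0.98^t$, and choose $t_0$ with $N_{t_0}\ge n$. For $t=t_0-1,\dots,0$, apply Proposition A.3 to the current support if its size exceeds $N_t$, restricting $E$ and $F$ to that support. Otherwise, do nothing. The hypotheses hold because the support then has more than $K$ elements. By induction, at most $N_t$ atoms remain after stage $t$, so at most $K$ remain at the end.

Since $\sum_{t\ge0}1/N_t=50/K$, each vector grows by a factor of at most $\exp(50C_2r/K)$. As $r/K\le2/5$, this is at most $1+C_0r/K$ for a universal $C_0$. In particular, all vectors have norm $O(V)$ throughout. Each stage is conditionally unbiased. This proves properties 1 and 2.

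Fix $f$ and $g\in E$. The errors $\Delta_1(f)=\Delta_1(f-g)$ of the stages are martingale differences. If $w^{(t)}$ denotes the weights before stage $t$, then $\mathbb Ew^{(t)}=w$. The second moment of the total error is therefore at most a constant times
$$
\sum_t\frac{V^2}{N_t}\,\mathbb E\|f-g\|_{w^{(t)}}^2\le\frac{50V^2}{K}\|f-g\|_w^2.
$$
Minimize over $g\in E$. The same argument applies to $\Delta_0$ with $g\in F$. $\square$

## B Minimax rates

Appendix B.1 derives the upper bounds from Theorem 4.4. Appendix B.2 constructs the two hard instances.

### B.1 Upper bounds

#### B.1.1 Transfer to attention

**Lemma B.1.** Let $\hat P=\sum_i\hat w_i\delta_{(k_i,\hat v_i)}$ be a probability measure with $\|\hat v_i\|\le\hat V$. For every $q$,
$$
\|\operatorname{Att}(q\mid\hat P)-\operatorname{Att}(q\mid P)\|\le\Bigl\|\sum_i(\hat w_i\hat v_i-w_iv_i)a_q(i)\Bigr\|+\hat V\Bigl|\sum_i(\hat w_i-w_i)a_q(i)\Bigr|.
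$$

*Proof.* Let $\hat y$ and $y$ be the two outputs, and let $Z=\sum_i\hat w_ia_q(i)$. Then $\hat y-y=(Z\hat y-y)-(Z-1)\hat y$. Now use $Z\hat y=\sum_i\hat w_ia_q(i)\hat v_i$, $\sum_iw_ia_q(i)=1$ and $\|\hat y\|\le\hat V$. $\square$

*Proof of Theorem 4.5.* Write $v_i=v_i^S+u_i$ with $v_i^S\in S$ and $u_i\in S^\perp$. Let $F$ be spanned by the functions $g$ and $g\langle v,e\rangle$, for $g\in E$ and $e\in S$. Then $\mathbf1\in F$ and $\dim F\le r(1+\dim S)$. Apply Theorem 4.4 in the space $S^\perp$, and set
$$
\gamma=\min\Bigl\{1,\frac{1+\varepsilon}{1+C_0r/K}\Bigr\},\qquad\hat v_i=v_i^S+\gamma\hat u_i .
$$
By orthogonality, $\|\hat v_i\|\le\min\{1+\varepsilon,1+C_0\}\|v_i\|$, so the summary is feasible. Since $E\subseteq F$, the second term in Lemma B.1 has second moment $\lesssim V^2\operatorname{dist}_w(a_q,E)^2/K$.

The vector in the first term of Lemma B.1 equals
$$
\sum_i(\hat w_i-w_i)a_q(i)v_i^S+\gamma\sum_i(\hat w_i\hat u_i-w_iu_i)a_q(i)-(1-\gamma)\Pi_{S^\perp}\operatorname{Att}(q\mid P).
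$$
Let $g$ be the projection of $a_q$ onto $E$. Apply the scalar bound of Theorem 4.4 to $a_q\langle v,e\rangle$ for each $e$ in an orthonormal basis of $S$. The first sum then has second moment at most a constant times
$$
\frac1K\sum_e\|(a_q-g)\langle v,e\rangle\|_w^2\le\frac{V^2}K\|a_q-g\|_w^2.
$$
The vector bound of Theorem 4.4 gives the same estimate for the second sum. Finally, $1-\gamma\le(C_0r/K-\varepsilon)_+$. $\square$

#### B.1.2 Query-aware upper bound

Fix $(P,\nu)$, and let $\lambda$ be the spectrum of $\Lambda=\Lambda_{P,\nu}$, padded with zeros. Let $E_j$ be spanned by the constants and the leading $j-1$ eigenvectors of $\Lambda$, or all of them if there are fewer. Let $S_j=\{\sum_iw_ig_iv_i:g\in E_j\}$. Both spaces have dimension at most $j$.

**Lemma B.2.** For every $j\ge1$,
$$
\mathbb E_\nu\operatorname{dist}_w(a_q,E_j)^2\le\operatorname{tail}_{j-1}(\lambda),\qquad\mathbb E_\nu\operatorname{dist}(\operatorname{Att}(q\mid P),S_j)^2\le V^2\bar\lambda_j.
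$$
Moreover, a single atom with value $\bar v=\sum_iw_iv_i$ has error at most $4V^2\bar\lambda_1$.

*Proof.* The first expectation equals $\operatorname{tr}((I-\Pi_{E_j})\Lambda)$, which gives the first bound.

If $e\perp S_j$, then the function $v_e=\langle v,e\rangle$ is orthogonal to $E_j$. Hence
$$
\mathbb E_\nu\langle\operatorname{Att}(q\mid P),e\rangle^2=\langle v_e,\Lambda v_e\rangle\le\lambda_j\|v_e\|_w^2 .
$$
Summing over an orthonormal basis of $S_j^\perp$ bounds the second expectation by $V^2\lambda_j$. It is also at most $V^2$.

Finally, $\mathbb E_\nu\langle\operatorname{Att}(q\mid P)-\bar v,e\rangle^2=\langle v_e,\Lambda v_e\rangle$ for every $e$. The single atom thus has error at most $V^2\lambda_1$, and trivially at most $4V^2$. $\square$

*Proof of Corollary 4.6.* Apply Theorem 4.5 with $r=\lfloor K/3\rfloor+1\le2K/5$, $E=E_r$ and $S=\{0\}$. The second term vanishes. Average over $\nu$, apply Lemma B.2, and choose a realization whose error is at most the mean. The last inequality of the corollary follows from (2). $\square$

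*Proof of the upper bound in Theorem 4.1.* Set $c=\min\{1/15,1/(4C_0)\}$. Since $\rho_c$ is monotone in the spectrum, it suffices to prove the statement for a single instance. Write $\rho=\rho_c(\lambda)$. If $\bar\lambda_1\le\rho$, the single atom of Lemma B.2 suffices.

Otherwise, let $s\le s_*$ be the largest index with $\bar\lambda_s/s^2>\rho$. By the definition of $\rho$, we have $\operatorname{tail}_{cK/s}(\lambda)/K\le\rho$. Put $r=\lfloor cK/s\rfloor+1$. Then
$$
r(s+2)\le3cK+\sqrt K+2\le2K/5 .
$$
Apply Theorem 4.5 with $E=E_r$. Take $S=\mathbb R^{d_v}$ if $s=d_v$, and $S=S_{s+1}$ otherwise. By Lemma B.2, some summary has error $\lesssim V^2(\rho+X)$, where $X=0$ if $s=d_v$ and
$$
X=(C_0r/K-\varepsilon)_+^2\,\bar\lambda_{s+1}\qquad\text{if }s<d_v .
$$
It remains to show that $X\lesssim\rho$ when $s<d_v$.

Suppose first that $cK/s<s+1$. Then $r\le s+1$, so $r^2\le K$. Also $\lambda_{s+1}\le\operatorname{tail}_{cK/s}(\lambda)$. Hence $X\lesssim\lambda_{s+1}/K\le\rho$.

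Now suppose that $cK/s\ge s+1$. Then $r/K\le2c/s$ and $(s+1)^2\le2s(s+1)\le K$. If $\varepsilon>1/(s+1)$, then $C_0r/K\le1/(2s)<\varepsilon$, so $X=0$. Otherwise $s+1\le s_*$, and the maximality of $s$ gives $X\lesssim\bar\lambda_{s+1}/(s+1)^2\le\rho$. $\square$

#### B.1.3 Query-agnostic upper bound

We use the following case of Fan's minimax theorem [19]. If $\mathcal X$ is compact and convex, $\mathcal Y$ is convex, and $f$ is affine in each argument and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}f=\sup_{\mathcal Y}\min_{\mathcal X}f$.

*Proof of Corollary 4.7.* Fix $P$. Its key-retaining summaries are parametrized by a compact set of indices, weights and values. By dominated convergence, $\mathcal E_{P,\nu}$ is continuous on this set. Let $\mathcal X$ be the probability laws on it with the weak topology, let $\mathcal Y=\mathcal N_P$, and let $f$ be the expected error. The minimax theorem gives one law, independent of $\nu$, whose expected error on every $\nu\in\mathcal N_P$ is at most
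$$
\sup_{\nu\in\mathcal N_P}\min_{\hat P}\mathcal E_{P,\nu}(\hat P)\lesssim V^2\sup_{\nu\in\mathcal N_P}\rho_c(\Lambda_{P,\nu}).
$$
For the second inequality of the corollary, note that $\rho_c(\Lambda_{P,\nu})\le\operatorname{tr}(\Lambda_{P,\nu})/K$. The trace is affine in $\nu$, so taking convex hulls does not increase its supremum. Now apply (2). $\square$

### B.2 Lower bounds

By scaling, we assume $V=1$. In both instances, $P$ is uniform on tokens whose keys have equal norm. It is therefore induced by an actual cache, and $a_q(i)\propto\exp(\langle q,k_i\rangle/\sqrt{d_k})$. In particular, the query $0$ contributes nothing to $\Lambda$.

Both instances combine many hard query families. The families share one eigendirection and are otherwise orthogonal, so their errors add up while the other eigenvalues stay small. The next lemma supplies their probabilities.

**Lemma B.3.** For every spectrum $\lambda$, integer $N\ge1$ and $\chi\ge0$, there are $L\ge1$ and numbers $0\le p_l\le\lambda_{Nl}$ with
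$$
\sum_{l=1}^Lp_l=\min\{\chi,\ \operatorname{tail}_N(\lambda)/(2N)\}.
$$

*Proof.* Monotonicity gives $\sum_{l\ge1}\lambda_{Nl}\ge\operatorname{tail}_N(\lambda)/N$. Take a partial sum that is at least half this bound, and scale its terms down. $\square$

#### B.2.1 Oscillation defeats arbitrary summaries

Along a line of queries, the output of a $K$-atomic summary changes sign at most $K-1$ times. We construct many lines on which the true output changes sign $2K-1$ times.

*Proof of Theorem 4.8.* Take $p_1,\dots,p_L$ from Lemma B.3 with $N=2K$ and $\chi=\bar\lambda_1$. The tokens are the vectors $y\in[2K]^L$ whose coordinates all have the same parity. Token $y$ has value $(-1)^{y_1}e_1$ and key $(y_1,y_1^2,\dots,y_L,y_L^2,\ast)$, where the last coordinate equalizes the norms. For $b\in\mathbb R$, let
$$
q_{l,b}=3\sqrt{d_k}\,(2b\,e_{2l-1}-e_{2l}).
$$
Let $\nu_l$ be uniform on $\{q_{l,b}:b\in[2K]\}$. The distribution $\nu$ gives weight $p_l/2$ to $\nu_l$ and the remaining weight to the query $0$.

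For $b,t\in[2K]$, the query $q_{l,b}$ gives the tokens with $y_l=t$ total attention $\omega_{bt}\propto e^{-3(b-t)^2}$. Since $2\sum_{j\ge1}e^{-3j^2}<1/9$,
$$
\omega_{bb}\ge0.9,\qquad\sum_t\omega_{bt}=1,\qquad\sum_b\omega_{bt}\le2. \tag{9}
$$

**Spectrum.** Let $\Pi_0$ project onto the function $(-1)^{y_1}$. Let $\Pi_l$ project onto the functions of $y_l$ that have mean zero given the parity. It has rank $2K-2$. The coordinates are independent given the parity, so these projectors are mutually orthogonal.

For $f\perp\mathbf 1$, write $f_l(t)=\mathbb E_P[f\mid y_l=t]$. By Jensen's inequality and (9),
$$
\frac1{2K}\sum_b\Bigl(\sum_t\omega_{bt}|f_l(t)|\Bigr)^2\le2\|(\Pi_0+\Pi_l)f\|_w^2. \tag{10}
$$
Since $\langle f,a_{q_{l,b}}\rangle=\sum_t\omega_{bt}f_l(t)$, we obtain $\Lambda\preceq\sum_lp_l(\Pi_0+\Pi_l)$. The right side has one eigenvalue $\sum_lp_l\le\lambda_1$, followed by blocks of $2K-2$ copies of $p_l\le\lambda_{2Kl}$. Block $l$ ends at index $1+l(2K-2)\le2Kl$. Thus $(P,\nu)\in\mathcal F_\lambda$.

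To bound $\Sigma$, consider the first term of (1), which vanishes on constants. At $q_{l,b}$, the vector inside the norm has length at most $2\sum_t\omega_{bt}|f_l(t)|$. At the query $0$, it has length $\|\Pi_0f\|_w$. By (10), the form (1) is dominated by $\Pi_0+5\sum_lp_l(\Pi_0+\Pi_l)$. Hence $\lambda_j(\Sigma_{P,\nu})\le5\lambda_j$ for $j\ge2$.

**Error.** By (9), $(-1)^b\langle\operatorname{Att}(q_{l,b}\mid P),e_1\rangle\ge0.8$ for $b\in[2K]$. Fix $\hat P$ and $l$. The query $q_{l,b}$ is affine in $b$, so $\langle\operatorname{Att}(q_{l,b}\mid\hat P),e_1\rangle$ has the sign of a sum $H(b)=\sum_{i\le K}\alpha_ie^{\gamma_ib}$. Such a sum either vanishes identically or has at most $K-1$ real zeros, by Rolle's theorem and induction on $K$.

Call $b\in[2K]$ *bad* if $(-1)^bH(b)\le0$. If $H\equiv0$, every $b$ is bad. Otherwise, each pair $b,b+1$ without a bad member encloses a zero of $H$. At least $K$ of the $2K-1$ pairs thus contain a bad member, so at least $K/2$ indices are bad. Each bad index has squared error at least $0.64$. Hence $\mathcal E_{P,\nu_l}(\hat P)\ge0.16$ and $\mathcal E_{P,\nu}(\hat P)\ge0.08\sum_lp_l$. $\square$

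#### B.2.2 An instance on which values must move

The second instance has two kinds of queries. Cell queries can be answered accurately only if the values move. Type queries penalize such movement when the headroom is small.

Fix $\beta=10^{-6}$, an integer $1\le m\le\min\{d_v-1,K\}$ and $L\ge1$. Set $J=\lceil256K/m\rceil\le257K/m$. The tokens are the triples
$$
(\sigma,i,x)\in\{\pm1\}\times[m]\times[J]^L .
$$
A token has *type* $\tau=(\sigma,i)$ and value $v_\tau=(\sigma e_0+e_i)/\sqrt2$, where $e_0,\dots,e_m$ are orthonormal. The keys are distinct standard basis vectors, $\mathcal K$ is the set of these keys, and $\mathcal Q=\mathbb R^{d_k}$. Every positive function $a$ on the tokens with mean one equals $a_q$ for $q=\sqrt{d_k}\log a$. We may therefore specify queries through $a_q$.

- The *type query* for $\tau$ has $a_q\propto\eta+\mathbf1_\tau$, where $\eta=\beta/(4m^2)$. Its output is within $4m\eta=\beta/m$ of $v_\tau$. Let $\nu_0$ be uniform on the $2m$ type queries.
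- For $l\in[L]$, the pair $(\sigma,x_l)$ partitions the tokens into $2J$ *cells*. The *cell query* for a cell $B$ has $a_q=\frac12+J\mathbf1_B$. If $B$ has sign $\sigma$, the output is $y_B=(\sigma e_0/2+u)/\sqrt2$, where $u=\frac1m\sum_{i=1}^me_i$. Let $\nu_l$ be uniform on these $2J$ queries.

Let $\Pi_{\rm type}$ project onto the centered functions of the type, and let $\Pi_{\rm sign}\preceq\Pi_{\rm type}$ project onto $\sigma$. Let $\Pi_l$ project onto the functions of $(\sigma,x_l)$ with mean zero given $\sigma$. The projectors $\Pi_{\rm type},\Pi_1,\dots,\Pi_L$ are mutually orthogonal. The first has rank $2m-1$, and the others have rank $2J-2$.

For a partition into $N$ parts of equal mass, the average of $(N\mathbf1_B-1)\otimes(N\mathbf1_B-1)$ over the parts is the projector onto the centered functions that are constant on each part. For each of our queries, $a_q-1$ is such a function $N\mathbf1_B-1$ times a factor in $[0,1]$. Suppose $\nu$ gives weight $p_l$ to $\nu_l$ for $0\le l\le L$ and the remaining weight to the query $0$. Then
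$$
\Lambda_{P,\nu}\preceq p_0\Pi_{\rm type}+\sum_{l=1}^Lp_l(\Pi_{\rm sign}+\Pi_l). \tag{11}
$$

Now fix a summary with atoms indexed by $\alpha$, weights $\hat w_\alpha$ and values $\hat v_\alpha$. The key of an atom identifies a token, whose original value we denote by $v_\alpha$. Let $W_\tau$ be the total summary weight of type $\tau$, and put
$$
\omega=\Bigl(\sum_\tau W_\tau^2\Bigr)^{1/2}\in\bigl[(2m)^{-1/2},1\bigr],\qquad D=\sum_\alpha\hat w_\alpha\|\hat v_\alpha-v_\alpha\|^2 .
$$

**Lemma B.4.** If $D\le(\omega/120)^2$, then $\mathcal E_{P,\nu_l}(\hat P)\gtrsim1/m$ for every $l\in[L]$.

**Lemma B.5.** If $\varepsilon\le\beta/m$ and $\mathcal E_{P,\nu_0}(\hat P)\le\beta^2/m^2$, then $D\le(\omega/120)^2$.

*Proof of Lemma B.4.* Choose a sign $\sigma_0$ that carries summary weight at most $1/2$, and consider the $J$ cells of partition $l$ with this sign. For a cell $B$, let $W_B$ be its summary weight, $n_B$ its number of atoms, and $D_B$ its contribution to $D$. By Markov's inequality, each of the conditions
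$$
W_B\le2/J,\qquad n_B\le4K/J,\qquad D_B\le4D/J
$$
fails for at most $J/4$ of these cells. At least $J/4$ cells therefore satisfy all three. Fix such a cell, and note that $n_B\le m/64$.

On the query for $B$, the summary gives atom $\alpha$ attention $\hat w_\alpha(1+2J\mathbf1_B(\alpha))/(1+2JW_B)$. This is a mixture of $\hat w$, with weight $1-\vartheta$, and a distribution on the atoms in $B$, with weight
$$
\vartheta=\frac{2JW_B}{1+2JW_B}\le\frac45 .
$$
Let $\hat y$ and $\tilde y$ be the means of $\hat v_\alpha$ and $v_\alpha$ under this attention distribution. Jensen's inequality gives $\|\hat y-\tilde y\|^2\le D+2JD_B\le9D$, so $\|\hat y-\tilde y\|\le\omega/40$.

We claim that $\|\tilde y-y_B\|\ge\omega/20$. Suppose first that $\vartheta\le1/4$. The mean of $\sigma_0\sigma$ under $\hat w$ is nonpositive, so $\sigma_0\langle\tilde y,e_0\rangle\le1/(4\sqrt2)$. Since $\sigma_0\langle y_B,e_0\rangle=1/(2\sqrt2)$ and $\omega\le1$, the claim follows.

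Now suppose that $\vartheta>1/4$. Let $z=\sum_{i=1}^mz_ie_i$, where $z_i$ is the total attention on atoms with index $i$. Then $z_i\ge(W_{(+1,i)}+W_{(-1,i)})/5$, so $\|z\|\ge\omega/5$. Also, at most $m/64$ coordinates of $z$ together carry mass at least $1/4$, so $\|z\|\ge2/\sqrt m=2\|u\|$. Therefore
$$
\|\tilde y-y_B\|\ge\frac{\|z-u\|}{\sqrt2}\ge\frac{\|z\|}{2\sqrt2}\ge\frac\omega{20}.
$$

We conclude that $\|\hat y-y_B\|\ge\omega/40$ for at least one eighth of the $2J$ cells. The lemma follows from $\omega^2\ge1/(2m)$. $\square$

*Proof of Lemma B.5.* Let $\hat y_\tau$ be the output of the summary on the query for type $\tau$, and let $\Delta_\tau=\|\hat y_\tau-v_\tau\|$. The true output is within $\beta/m$ of $v_\tau$. The hypothesis and the triangle inequality thus give
$$
\Bigl(\sum_\tau\Delta_\tau^2\Bigr)^{1/2}\le\sqrt{2m}\cdot\frac{2\beta}m\le4\beta\omega .
$$

The affine function $\psi_\tau(v)=1+\varepsilon-\langle v,v_\tau\rangle$ is nonnegative on all feasible values, and $\psi_\tau(\hat y_\tau)\le\varepsilon+\Delta_\tau$. The type query gives each atom of type $\tau$ attention at least $\hat w_\alpha/(\eta+W_\tau)$. Hence
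$$
\sum_{\alpha\text{ of type }\tau}\hat w_\alpha\psi_\tau(\hat v_\alpha)\le(\eta+W_\tau)(\varepsilon+\Delta_\tau).
$$
Every feasible value also satisfies $\|v-v_\tau\|^2\le\varepsilon^2+2\psi_\tau(v)$. Since $\eta\le1/(2m)$, the vector $(\eta+W_\tau)_\tau$ has sum at most $2$ and Euclidean norm at most $2\omega$. Summing over types and applying Cauchy–Schwarz,
$$
D\le\varepsilon^2+4\varepsilon+16\beta\omega^2\le26\beta\omega^2\le(\omega/120)^2 .
$$
The middle step uses $\varepsilon^2\le\varepsilon\le\beta/m\le2\beta\omega^2$. $\square$

#### B.2.3 Matching the instance to the spectrum

*Proof of Theorem 4.10.* Set $p_0=0$, and take $p_1,\dots,p_L$ from Lemma B.3 with $N=2J$ and $\chi=\bar\lambda_1$. The right side of (11) has one eigenvalue $\sum_lp_l\le\lambda_1$. Its block of eigenvalues $p_l\le\lambda_{2Jl}$ ends at index $1+l(2J-2)\le2Jl$. Thus $(P,\nu)\in\mathcal F_\lambda$.

A reweighting has $D=0$, so Lemma B.4 gives
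$$
\mathcal E_{P,\nu}(\hat P)\gtrsim\frac1m\min\Bigl\{\bar\lambda_1,\frac{\operatorname{tail}_{2J}(\lambda)}{4J}\Bigr\}.
$$
The claim follows from $J\le257K/m$. $\square$

*Proof of Theorem 4.9.* Set $C=2056/\beta$. If $s\le1/\beta$, then $CK/s\ge2K$ and $\bar\lambda_s/s^2\le\bar\lambda_1$, so Theorem 4.8 gives the claim.

Otherwise, let $m=\lfloor\beta s\rfloor\ge\beta s/2$. From $1<s\le s_*$, we obtain
$$
m+1\le2m\le s\le d_v,\qquad\varepsilon\le1/s\le\beta/m,\qquad m\le K/m\le J.
$$
Set $p_0=\bar\lambda_s/2$, and take $p_1,\dots,p_L$ from Lemma B.3 with $N=4J$ and $\chi=\bar\lambda_s/2$. These weights sum to at most one, and (11) gives
$$
\Lambda_{P,\nu}\preceq\bar\lambda_s\Pi_{\rm type}+\sum_{l=1}^Lp_l\Pi_l .
$$
The first block has size $2m-1\le s$. The block of eigenvalues $p_l\le\lambda_{4Jl}$ ends at index $2m-1+l(2J-2)\le4Jl$. Thus $(P,\nu)\in\mathcal F_\lambda$.

By Lemmas B.4 and B.5, every summary either has error greater than $\beta^2/m^2$ under $\nu_0$, or has error $\gtrsim1/m$ under every $\nu_l$ with $l\ge1$. Consequently,
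$$
\mathcal E_{P,\nu}(\hat P)\gtrsim\min\Bigl\{\frac{p_0}{m^2},\ \frac1m\sum_{l=1}^Lp_l\Bigr\}\gtrsim\min\Bigl\{\frac{\bar\lambda_s}{s^2},\ \frac{\operatorname{tail}_{4J}(\lambda)}K\Bigr\}.
$$
Finally, $4J\le1028K/m\le CK/s$. $\square$

*Proof of the lower bound in Theorem 4.1.* Apply Theorem 4.9 at an index $s$ that attains the maximum in $\rho_C(\lambda)$. Its bound holds for every summary, and hence in expectation for every randomized compressor. $\square$

## C Causal risk guarantee

*Proof of Theorem 5.1.* The reducer keeps keys, so every atom retains the index of its token. Each value passes through at most $D_t$ calls. Its norm is therefore at most $(1+C_0r/K)^{D_t}V\le V_t$ at all times.

Let $w$ be the weights of $P_t$. Fix $q$ and $g\in E_\phi$, and put $f=a_q-g$, where $a_q$ is formed with respect to $P_t$. Number the calls that produce $\hat P_t$ in an order in which they can be executed. Let $I_j$ be the block of call $j$, and let $w^{(j)}$ be the weights just before it. Each call uses fresh randomness and is conditionally unbiased, so $\mathbb Ew^{(j)}=w$.

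The changes that the calls make to the numerator $\sum_iw_ia_q(i)v_i$ are thus martingale differences. Suppose block $I_j$ has mass $\mu_j\le1$. By Theorem 4.4, the conditional second moment of the change in call $j$ is at most a constant times
$$
\mu_j^2\cdot\frac{V_t^2}{K}\sum_{i\in I_j}\frac{w_i^{(j)}}{\mu_j}f_i^2\le\frac{V_t^2}K\sum_{i\in I_j}w_i^{(j)}f_i^2 .
$$
Take expectations and sum over $j$. Each token lies in at most $D_t$ blocks, so the total numerator error has second moment $\lesssim V_t^2D_t\|f\|_w^2/K$. The same argument bounds the second moment of the normalizer error by a constant times $D_t\|f\|_w^2/K$.

Apply Lemma B.1 with $\hat V=V_t$, minimize over $g\in E_\phi$, and average over $q\sim\nu$. $\square$
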